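# Long-Horizon Mean-Field LQG Games with the State-Average in the Sensor: A Sharp Logarithmic Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the partially observed mean-field LQG game of Huang and Wang, each sensor reads the state-average as well as the agent's own state. The coefficient $\theta$ of this reading disappears from the consistency condition. We ask what it costs a population of $N$ agents over a long horizon $T$. We treat the scalar model with constant coefficients, an open-loop stable average, and steady-state initial variance and terminal weight. The quantity studied is the least excess cost per agent of decentralized strategies, nonlinear and asymmetric ones included, over the optimum with pooled observations. First, there is an explicit threshold $\theta_c$. The long-run excess per unit time is $O(N^{-1})$ above it and of exact order $N^{-3/4}$ at it. Second, below the threshold the excess is quantized. If $T/\tau$ tends to a finite non-integer $r$, where $\tau=\log N/(2\lambda)$, then the total excess tends to $E_*\lfloor r\rfloor$. Here $\lambda$ is an explicit growth rate and $E_*>0$ is the value of a deterministic variational problem. If $T/\tau\to\infty$, the excess per unit time is asymptotic to $2\lambda E_*/\log N$. Third, these limits are approached by periodic linear strategies, which are also $\epsilon$-Nash equilibria with $\epsilon$ of the size of the excess.

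**Key words:** mean-field LQG game, partial observation, sensor function, decentralized control, periodic strategy, relative entropy.

## 1 Introduction

Mean-field games [12, 16] produce decentralized strategies for a large population by replacing the state-average with its limit. Noisy observations were brought into the LQG theory in [11]. Huang and Wang [10] allowed the sensor function to depend on the state-average, and later work on partial observation with common noise includes [3, 5]. The accuracy of the mean-field approximation is usually a power of $N$. On a fixed horizon, Huang and Yang [13] obtain a loss of $O(1/N)$ per agent in linear-quadratic social control. Bayraktar and Jian [1] obtain horizon-independent convergence estimates for a class of linear-quadratic control problems. For decentralized observations of a common hidden state, Bayraktar and Kara [2] obtain $O(N^{-1/2})$ with constants that grow exponentially in time.

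The present paper concerns the sensor coupling of [10]. In the limiting problem an agent subtracts the known mean field from its observation, so this coupling affects neither the Riccati equations nor the limiting cost. Does it matter at all? In a finite population the subtraction is imperfect, and the error feeds back through the average of the state filters. We show that this loop can be unstable. We then determine the least cost of controlling the instability, over all decentralized strategies and with the sharp constant. The population must pay a fixed amount $E_*$ per agent once every $\log N/(2\lambda)$ units of time. In that regime no profile, exact Nash equilibria included, has a long-run average cost converging to the mean-field value faster than $1/\log N$.

Several ingredients have precedents. LQG controllers can have poor gain margins [6], periodic controllers can improve such margins [15], and instabilities can destroy mean-field approximations at times of order $\log N$ [9]. Our main difficulty is the lower bound. The agents can signal to each other through the state-average, so the information pattern is nonclassical and nonlinear strategies may outperform linear ones [20]. For a scalar problem with two controllers, Park and Sahai [19] determine the optimal cost up to a constant factor. Here we obtain asymptotic equality. The proof combines the relative entropy approach to propagation of chaos (see [14]), the Föllmer drift [8, 17], self-normalized inequalities [4, 7], and the Hellinger form of the Cramér–Rao inequality.

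Section 2 formulates the problem and states the main theorem. Section 3 constructs the strategies and verifies their $\epsilon$-Nash property. Section 4 proves the lower bounds. The technical lemmas are proved in the Appendix.

## 2 Mean-Field LQG Games with Partial Observation on Long Horizons

Let $W$, $W_i$, $V_i$, $1\le i\le N$, be independent scalar Brownian motions. The state and observation of agent $\mathcal A_i$ satisfy
$$
\begin{aligned}
dx_i&=(Ax_i+u_i+\alpha x^{(N)}+m)\,dt+\sigma\,dW_i+\tilde\sigma\,dW,\\
dy_i&=(x_i+\theta x^{(N)}+h)\,dt+dV_i,\qquad y_i(0)=0,
\end{aligned}\tag{2.1}
$$
where $x^{(N)}=\frac1N\sum_i x_i$. This is the system of [10, Section 4] with constant coefficients. Its parameters $B,H\ne0$ and $R>0$ have been scaled to $1$, and $\theta=\tilde H/H$. Put
$$k=A+\sqrt{A^2+Q},\qquad l=A+\sqrt{A^2+\sigma^2}.$$
The cost of $\mathcal A_i$ is
$$
\mathcal J_i=\mathbb E\Big[\int_0^T\big(Q(x_i-x^{(N)})^2+u_i^2\big)dt+k\big(x_i(T)-x^{(N)}(T)\big)^2\Big].
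$$
Throughout we assume:

**(H1)** $Q>0$, $\sigma>0$ and $A+\alpha<0$. The initial states are i.i.d. $\mathcal N(x,l)$ and independent of the Brownian motions.

**Remark 2.1.** In [10] the initial state is deterministic and the terminal cost is $Gx_i^2(T)$. We use instead the boundary data that make both Riccati solutions constant. Since $W$ is observed, only $\sigma^2$ enters our filtering Riccati equation. We do not use the filter displayed in [10].

A profile is *decentralized* if each $u_i$ is a Borel nonanticipative functional of $(y_i,W)$. It is *pooled* if $u_i$ may depend in this way on $(y_1,\dots,y_N,W)$. In both cases we require a closed-loop solution, adapted to the initial states and the Brownian motions, with $\mathbb E\int_0^Tu_i^2dt<\infty$.

**Problem (PO).** Determine, for large $N$ and $T$,
$$\Delta_N(T)=\inf_{\text{decentralized}}\frac1N\sum_i\mathcal J_i-\inf_{\text{pooled}}\frac1N\sum_i\mathcal J_i .$$

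Every agent knows the solution of $dx_0=((A+\alpha)x_0+m)dt+\tilde\sigma dW$, $x_0(0)=x$. Subtract $x_0$ from the states and $\int((1+\theta)x_0+h)dt$ from the observations. We may thus assume $x=m=h=\tilde\sigma=0$, with $W$ remaining available as shared randomness. For any profile define
$$
d\hat x_i=(A\hat x_i+u_i)dt+l\,dI_i,\quad \hat x_i(0)=0,\qquad dI_i=dy_i-\hat x_i\,dt,\qquad v_i=u_i+k\hat x_i .
$$
The mean-field strategy is $v_i=0$. Its limiting cost $J(T)=kl+(k\sigma^2+k^2l)T$ does not involve $\theta$.

For a family $(f_i)$ write $\bar f=\frac1N\sum_if_i$ and $\check f_i=f_i-\bar f$. Set
$$
Z=(Z_1,Z_2)'=\Big(x^{(N)},\frac1N\sum_i\hat x_i\Big)',\qquad \eta=(1+\theta)Z_1-Z_2,
$$
$$
\mathcal E=\frac1N\sum_i\check v_i^2+\bar u^2=\frac1N\sum_i(v_i-kZ_2)^2 .
$$
Let $\mathcal F_t$ be generated by the whole path of $W$ and by $y_1,\dots,y_N,x^{(N)}$ up to time $t$.

**Lemma 2.1.** *For every pooled profile, the processes $B_i=I_i-\int_0^\cdot\eta\,dt$, $1\le i\le N$, and $\sqrt N\,\bar W$ are independent standard $\mathcal F$-Brownian motions, where $\bar W=\frac1N\sum_iW_i$. Moreover,*
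$$
\mathcal J_i=\Big(1-\frac1N\Big)J(T)+\mathbb E\int_0^T(\check v_i^2+u_i^2-\check u_i^2)\,dt.\tag{2.2}
$$
*Consequently $\Delta_N(T)$ is the infimum of the excess $\mathbb E\int_0^T\mathcal E\,dt$ over decentralized profiles.*

*Proof.* The relative states satisfy
$$d\check x_i=(A\check x_i+\check u_i)dt+\sigma d\check W_i,\qquad d\check y_i=\check x_i\,dt+d\check V_i .$$
Their initial values and noises are independent of $(x^{(N)}(0),\bar W,\bar V)$, and the controls are functionals of the observations. The conditionally Gaussian Kalman–Bucy theorem [18, Chapter 12] therefore applies on the hyperplane $\sum_i\check x_i=0$. Given $\mathcal F_t$, the variable $\check x_i(t)$ has mean $\hat x_i-Z_2$ and variance $(1-1/N)l$, and the innovations are the $\check I_i$. Since $B_i=\check I_i+\bar V$, Lévy's theorem gives the first claim.

Itô's formula for $k\check x_i^2$, with $Q+2Ak=k^2$, gives (2.2). The integrand in (2.2) averages to $\mathcal E$, which vanishes for the pooled profile $u_i=-k(\hat x_i-Z_2)$. $\square$

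Let $\omega=\sqrt N(\bar W,\bar V)'$ and $b=(1,1)'$. Averaging the equations gives
$$
dZ=(MZ+b\bar v)dt+N^{-1/2}\operatorname{diag}(\sigma,l)\,d\omega,\qquad
M=\begin{pmatrix}A+\alpha&-k\\ l(1+\theta)&A-k-l\end{pmatrix}.\tag{2.3}
$$
The drift can also be written as
$$
M_0Z+b\bar u,\qquad M_0=\begin{pmatrix}A+\alpha&0\\ l(1+\theta)&A-l\end{pmatrix}.\tag{2.4}
$$
Below, $c$ and $C$ denote positive constants independent of $N$, $T$ and the profile. The matrix $M_0$ is Hurwitz, $\bar u^2\le\mathcal E$, and $\overline{v^2}:=\frac1N\sum_iv_i^2\le2\mathcal E+2k^2|Z|^2$. Hence
$$
\mathbb E\int_0^T\big(|Z|^2+\overline{v^2}\big)dt\le C\,\mathbb E\int_0^T\mathcal E\,dt+C\frac{1+T}N.\tag{2.5}
$$

The matrix $M$ has negative trace and characteristic polynomial
$$\chi(s)=(s-A-\alpha)(s-A+k+l)+kl(1+\theta).$$
It is Hurwitz exactly when
$$\theta>\theta_c:=-1+\frac{(A+\alpha)(k+l-A)}{kl}.$$
For $\theta\le\theta_c$ its eigenvalues are $\lambda$ and $-\mu$ with $0\le\lambda<\mu$, and $\lambda=0$ only at $\theta_c$. In this case write $\eta=p+q$, where $p$ and $q$ are the contributions of the corresponding spectral components of $Z$. The transfer function from $\bar v$ to $\eta$ is
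$$
\frac{\theta(s-A)+\alpha}{\chi(s)}=\frac{\beta_u}{s-\lambda}+\frac{\beta_s}{s+\mu}.\tag{2.6}
$$
We have $\chi(A-\alpha/\theta)=(1+\theta)(k-\alpha/\theta)(l-\alpha/\theta)$ and $\theta<-1$. So a cancellation in (2.6) can occur only at $A-k<0$ or $A-l<0$. Therefore $\beta_u\ne0$, and $p=0$ exactly when $Z$ lies on the stable eigenline.

For $\theta<\theta_c$, consider the deterministic system
$$
\dot p=\lambda p+\beta_uv,\quad \dot q=-\mu q+\beta_sv,\quad (p,q)(0)=(1,0),\qquad S(t)=\frac1{2\lambda}+\int_0^t(p+q)^2ds,\tag{2.7}
$$
and define
$$
E_*=\inf\Big\{\int_0^{t}\frac{v^2}{S}\,ds:\ t>0,\ v\in L^2(0,t),\ p(t)=0\Big\},\qquad \tau=\frac{\log N}{2\lambda}.
$$
Any trajectory of (2.7) on $[0,t]$ can be brought to $p=0$ by a constant control during one more unit of time. Since $S$ is nondecreasing, this *completion* costs at most $Cp(t)^2/S(t)$.

**Proposition 2.1.** *For $\theta<\theta_c$ we have $0<E_*<\infty$ and*
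$$\Big|E_*^{-1/2}-\frac{|\beta_u|}{\sqrt2\,\lambda}\Big|\le\frac{|\beta_s|}{\mu}.$$
*In particular, $E_*\sim2\lambda^2/\beta_u^2$ as $\theta\uparrow\theta_c$.*

*Proof.* See Appendix A. $\square$

**Theorem 2.1.** *Let (H1) hold.*

1. *If $\theta>\theta_c$, then $\Delta_N(T)\le CT/N$.*
2. *If $\theta=\theta_c$, then $cTN^{-3/4}\le\Delta_N(T)\le CTN^{-3/4}$ for all large $N$ and all $T\ge2N^{1/4}$.*
3. *If $\theta<\theta_c$ and $0<\delta<1$, then for all large $N$ and all $T>0$,*
$$
(1-\delta)E_*\Big\lfloor\frac{(1-\delta)T}{\tau}\Big\rfloor\le\Delta_N(T)\le(1+\delta)E_*\Big\lfloor\frac{(1+\delta)T}{\tau}\Big\rfloor+\delta .\tag{2.8}
$$

*In case 3, as $N\to\infty$,*
$$
\Delta_N(T)\to E_*\lfloor r\rfloor\ \text{ if }\ \frac T\tau\to r\in(0,\infty)\setminus\mathbb N,\qquad
\frac{\Delta_N(T)}T\sim\frac{2\lambda E_*}{\log N}\ \text{ if }\ \frac T\tau\to\infty .
$$

The last two assertions follow from (2.8) by letting $\delta\downarrow0$. They also hold when the excess is measured from the mean-field value $J(T)$, which differs from the pooled optimum by $J(T)/N$.

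**Remark 2.2.** A fluctuation of size $N^{-1/2}e^{\lambda t}$ becomes macroscopic at time $\tau$, so it must be cancelled before then. No single agent can detect it. The agents can nevertheless produce an average response $v$ by correlating their innovations with its known shape. This adds variance $v^2/S$ to each control, whatever the amplitude of the fluctuation. Thus $E_*$ is the price of one cancellation.

## 3 $\epsilon$-Nash Equilibrium and Upper Bounds for Problem (PO)

**Definition 3.1.** A decentralized profile is an *$\epsilon$-Nash equilibrium* if no agent can lower its cost by more than $\epsilon$ through a unilateral change to another admissible decentralized strategy.

**Theorem 3.1.** *Under (H1), the upper bounds of Theorem 2.1 are satisfied by symmetric linear profiles. In case 3 the profile is an $\epsilon$-Nash equilibrium, where $\epsilon$ is the right side of (2.8).*

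We first construct the profile for $\theta<\theta_c$. Choose a control $v^\circ$ on $[0,t^\circ]$ that brings (2.7) to $p=0$ at cost less than $(1+\delta/2)E_*$. By truncation and completion we may take it bounded. Let $\eta^\circ=p+q$ along this trajectory, extended by $\eta^\circ(t)=e^{\lambda t}$ for $t<0$. For $-L\le s\le t\le t^\circ$ define
$$
g(t,s)=\frac{v^\circ(t)\,\eta^\circ(s)}{\int_{-L}^t(\eta^\circ)^2}\quad(t\ge0),\qquad g(t,s)=0\quad(t<0).
$$
Fix $L$ so large that $\iint g^2\le(1+\delta/2)E_*$. A *reset* is a time translate of the rule
$$v_i(t)=\int_{-L}^tg(t,s)\,dI_i(s),\qquad -L\le t\le t^\circ .$$
Recall that $d\bar I=\eta\,dt+d\bar V$. Suppose the noise is absent and a reset starts with $Z$ on the unstable eigenline. Then $(\eta,\bar v)$ is a multiple of $(\eta^\circ,v^\circ)$, so the reset ends with $Z$ on the stable eigenline.

Put $\Theta=\tau/(1+\delta)$ and $n=\lfloor T/\Theta\rfloor$. The agents perform resets ending at $\Theta,2\Theta,\dots,n\Theta$, and use $v_i=0$ at all other times.

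**Lemma 3.1.** *Append to $Z$ the running integral $\int\eta^\circ d\bar I$ of the current reset. For large $N$, the response of this linear system at time $t$ to a unit perturbation at time $s\le t$ is at most $Ce^{\lambda\Theta}2^{-(t-s)/\Theta}$.*

*Proof.* See Appendix B. $\square$

*Proof of Theorem 3.1.* **Case 1.** Take $v_i=0$. Since $M$ is Hurwitz, $\mathbb E\mathcal E=k^2\mathbb EZ_2^2\le C/N$.

**Case 2.** With $\kappa=N^{-1/4}$, take
$$v_i=-\frac{\kappa}{\beta_u}w_i,\qquad w_i(t)=\kappa\int_0^te^{-\kappa(t-s)}dI_i(s).$$
Since $\check I_i=\check B_i$, we have $\mathbb E\check v_i^2\le C\kappa^3$. The drift of $(p,\bar w)$ is $\kappa(-\bar w,\ p-\bar w+q)$. The stable component $Z^s$ of $Z$ has drift $-\mu Z^s+O(\kappa|\bar w|)$, and $|q|\le C|Z^s|$.

Let $\mathcal V$ be $|Z^s|^2$ plus a quadratic Lyapunov function of $(p,\bar w)$ for the Hurwitz matrix $\left(\begin{smallmatrix}0&-1\\1&-1\end{smallmatrix}\right)$. For small $\kappa$, Young's inequality gives
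$$\frac d{dt}\mathbb E\mathcal V\le-c\kappa\,\mathbb E\mathcal V+\frac CN.$$
Hence $\mathbb E\mathcal E\le C\kappa^3+C/(\kappa N)\le CN^{-3/4}$.

**Case 3.** Write $\|f\|^2=\mathbb E\int_0^T|f|^2dt$. Lemma 3.1 and the Itô isometry give
$$\mathbb E\big(|Z|^2+\bar v^2\big)\le C\Theta e^{2\lambda\Theta}/N\le N^{-\delta/3}.$$
So the excess of the profile is
$$D\le(1+\delta/2)E_*n+CTN^{-\delta/3}.$$
By symmetry each agent pays $(1-1/N)J(T)+D$.

Now let $\mathcal A_1$ deviate profitably. Then $\|u_1\|^2+\|\check x_1\|^2\le C(1+T)$. Also $\|\hat x_1-Z_2\|\le\|\check x_1\|$, because $\hat x_1-Z_2$ is a conditional expectation of $\check x_1$. Let $v_1^\circ$ be the output of the prescribed rule applied to the realized $I_1$. Since $dI_1=\eta\,dt+dB_1$,
$$\|v_1-v_1^\circ\|^2\le C(1+T+\|Z\|^2).$$
The deviation adds the input $(v_1-v_1^\circ)/N$ to $\bar v$. By Lemma 3.1, the $L^2$ gain from this input to $(Z,\bar v)$ is at most $C\Theta e^{\lambda\Theta}\le\sqrt N$. Thus
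$$\|Z\|^2+\|\bar v\|^2\le CTN^{-\delta/3}+\frac CN(1+T+\|Z\|^2),$$
which gives $\|\bar u\|^2\le C(1+T)N^{-\delta/3}$.

In (2.2) we have $u_1^2-\check u_1^2=2u_1\bar u-\bar u^2$. The gain from deviating is therefore at most $D+C(1+T)N^{-\delta/6}$. As $T\le(n+1)\tau$, this is at most $(1+\delta)E_*n+\delta$ for large $N$. The same bound holds for $D$. $\square$

Symmetric time-invariant linear rules cannot replace the resets.

**Proposition 3.1.** *Let $\theta<\theta_c$ and $N\ge2$. If $v_i(t)=\int_0^tg(t-s)dI_i(s)$ for a common $g\in L^2_{\rm loc}[0,\infty)$, then*
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\mathcal E\,dt\ge c,$$
*with $c>0$ independent of $N$ and $g$. For the mean-field strategy $g=0$ the limsup is infinite.*

*Proof.* The limsup is at least $\frac12\|g\|_{L^2}^2$. Suppose it is finite. By (2.5), $f(t)=\mathbb E[\eta(t)Z_1(0)]$ has a Laplace transform $\mathcal Lf(s)$ for every $s>0$. Equation (2.3) gives
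$$\mathcal Lf(s)\big[\chi(s)-(\theta(s-A)+\alpha)\mathcal Lg(s)\big]=\frac lN(1+\theta)(s-A+k)\ne0 .$$
The bracket never vanishes and is positive for large $s$, so it is positive at $s=\lambda/2$. But $\chi(\lambda/2)<0$ and $|\mathcal Lg(\lambda/2)|\le\lambda^{-1/2}\|g\|_{L^2}$. Hence $\|g\|_{L^2}\ge c$. $\square$

## 4 Lower Bounds for Problem (PO)

**Theorem 4.1.** *Under (H1), the excess of every decentralized profile satisfies the lower bounds of Theorem 2.1.*

We work on *windows*: fix a starting time, condition on $\mathcal F$ at that time, and move the time origin there. Then $Z(0)$ is deterministic, and $B_i$ and $\omega$ are Brownian motions started at zero. The processes $v_i$ and $\hat x_i$ are nonanticipative functionals of the new increments of $y_i$ alone. All estimates below are uniform in the profile and in the conditioning.

For an event $G$ of positive probability, let $\mathbb E_G$ and $\operatorname{Var}_G$ refer to $P(\cdot\,|G)$. The event may depend on the whole window. Define
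$$h_G=1+\log\frac1{P(G)},\qquad R_G(t)=\frac{h_G}N+\int_0^t\operatorname{Var}_G\eta\,ds .$$
The first lemma is where decentralization is used.

**Lemma 4.1.** *(a) Suppose $\int_U\overline{v^2}dt\le K$ on $G$, for an interval $U$. Then for bounded deterministic $f\ge0$,*
$$\mathbb E_G\Big(\int_Uf\,|\bar v-\mathbb E_G\bar v|\,dt\Big)^2\le CK\int_Uf^2R_G\,dt .$$

*(b) Let $G_+,G_-$ be two events and write $\mathbb E_\pm=\mathbb E_{G_\pm}$. For almost every $t$ and every real $a$,*
$$
|\mathbb E_+\bar v(t)-\mathbb E_-\bar v(t)|\le\gamma_a(t)\Big(\|\mathbb E_+\eta-\mathbb E_-\eta\|_{L^2(0,t)}+C\sqrt{R_{G_+}(t)+R_{G_-}(t)}\Big),
$$
*where $\gamma_a(t)^2=\frac1{2N}\sum_i\sum_\pm\mathbb E_\pm(v_i(t)-a)^2$.*

*(c) The function $\mathbb E_G\omega$ is absolutely continuous, and its derivative has squared $L^2$ norm at most $2h_G$.*

*Proof.* See Appendix C. $\square$

The next lemma says that weak controls cannot suppress the initial fluctuations.

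**Lemma 4.2.** *Let $\theta\le\theta_c$ and $\pi>0$. There is $c_\pi>0$ with the following property. If $t_1\ge1$, $P(G)\ge\pi$, and $\int_0^{t_1}\overline{v^2}dt\le c_\pi t_1^{-2}$ on $G$, then*
$$\operatorname{Var}_Gp(t_1)\ge\frac{c_\pi}N\int_0^{t_1}e^{2\lambda s}ds .$$

*Proof.* See Appendix D. $\square$

For $\theta<\theta_c$, put $t_*=\tau+\tau^{2/3}$ and $\rho=\tau^2/\sqrt N$. The aggregate path can be made almost deterministic at a small cost in entropy.

**Lemma 4.3.** *Fix $K$. Suppose $P(G)\ge N^{-2}$ and that, on $G$, we have $\int_0^{t_*}\overline{v^2}dt\le K$ and $\sup_{[0,t_*]}|\omega|\le\tau$. For large $N$ there is $G'\subset G$ with $h_{G'}\le C\tau^3$ on which any two paths of $Z$ differ by at most $2\rho$ throughout $[0,t_*]$. In particular $R_{G'}(t_*)\le C\tau\rho^2$.*

*Proof.* See Appendix E. $\square$

We can now show that a window which is quiet at both ends must contain the cost of a full reset.

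**Proposition 4.1.** *Let $\theta<\theta_c$ and $0<E_0<E_*$. Put $t_1=4\lambda^{-1}\log\tau$, $U_1=[0,t_1]$ and $U_2=[\tau-\tau^{2/3},t_*]$. Let $G$ be the event that*

- *(G1) $\int_0^{t_*}\mathcal E\,dt\le E_0$;*
- *(G2) $|Z(\min U_j)|^2+\int_{U_j}\mathcal E\,dt\le\tau^{-1/4}$ for $j=1,2$;*
- *(G3) $\sup_{[0,t_*]}|\omega|\le\tau$.*

*Then $P(G)\to0$ as $N\to\infty$, uniformly over profiles and windows.*

*Proof.* Suppose $P(G)\ge\pi>0$ along a sequence $N\to\infty$. Write (2.3) with the stable drift (2.4). By (G3) and integration by parts, its stochastic convolution is $O(\tau/\sqrt N)$ on $G$. Hence, on $G$,
$$
\sup_{[0,t_*]}|Z|^2+\int_0^{t_*}\overline{v^2}dt\le C,\qquad \sup_{U_j}|Z|^2+\int_{U_j}\overline{v^2}dt\le C\tau^{-1/4}.\tag{4.1}
$$

*Step 1: two separated, nearly deterministic paths.* Lemma 4.2 gives $\operatorname{Var}_Gp(t_1)\ge c\tau^8/N=c(\tau^2\rho)^2$. As $p$ is bounded on $G$, the variable $p(t_1)$ differs from its conditional median by at least $c'\tau^2\rho$ with conditional probability at least $1/N$. At least half of this probability lies on one side of the median. Take that part of $G$, and the part where $p(t_1)$ lies in the closed half-line on the opposite side of the median. Both events have probability at least $N^{-2}$. Apply Lemma 4.3 to each, and call the results $G_+$ and $G_-$.

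Let $\tilde p,\tilde q,\tilde\eta,\tilde v$ be the differences $\mathbb E_+-\mathbb E_-$ of $p,q,\eta,\bar v$. By (2.3) and Lemma 4.1(c),
$$
\dot{\tilde p}=\lambda\tilde p+\beta_u\tilde v+r_u,\qquad \dot{\tilde q}=-\mu\tilde q+\beta_s\tilde v+r_s,\qquad \|r_u\|_{L^2}+\|r_s\|_{L^2}\le\rho.\tag{4.2}
$$
Here $\tilde p(0)=\tilde q(0)=0$ and $p_1:=|\tilde p(t_1)|\ge c'\tau^2\rho$. Lemma 4.1(b) gives
$$
|\tilde v(t)|\le\gamma_a(t)\,\phi(t),\qquad \phi(t)=\|\tilde\eta\|_{L^2(0,t)}+\rho_1,\qquad \rho_1=C\sqrt\tau\rho=o(p_1).\tag{4.3}
$$

*Step 2: the initial interval.* Take $a=0$ on $U_1$. By (4.1), $\|\gamma_0\|_{L^2(U_1)}=o(1)$. So $\tilde v,r_u,r_s$ all have $L^2(U_1)$ norm $o(\phi(t_1))$. Solve the equation for $\tilde q$ forward from $0$, and the equation for $\tilde p$ backward from $t_1$. This shows that
$$|\tilde q(t_1)|+\big\|\tilde\eta-\tilde p(t_1)e^{\lambda(\cdot-t_1)}\big\|_{L^2(U_1)}=o(\phi(t_1)).$$
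Therefore $\phi(t_1)=(1+o(1))p_1/\sqrt{2\lambda}$ and $\tilde q(t_1)=o(p_1)$. Uniformly for $t\ge t_1$,
$$
\phi(t)^2=(1+o(1))\tilde S(t),\qquad \tilde S(t):=\frac{p_1^2}{2\lambda}+\int_{t_1}^t\tilde\eta^2ds.\tag{4.4}
$$

We also need an upper bound on $p_1$. The function $y=(\tilde p^2+\tilde q^2+\int_0^\cdot\tilde\eta^2+\rho_1^2)^{1/2}$ satisfies $\dot y\le C(1+\gamma_0)y+|r_u|+|r_s|$. Gronwall's inequality gives $p_1\le\tau^C/\sqrt N$. Together with the lower bound, this yields
$$\log p_1=-\lambda\tau+O(\log\tau).\tag{4.5}$$

*Step 3: the sharp energy inequality.* Let $t_2$ be the first time after $t_1$ at which $\tilde S=\tau^{-1/8}$, or $t_*$ if there is none. In (4.3) take $a$ to be the midpoint of $\mathbb E_+\bar v(t)$ and $\mathbb E_-\bar v(t)$. Then
$$\gamma_a^2=\gamma^2+\frac{\tilde v^2}4,\qquad \gamma^2=\frac1{2N}\sum_i\sum_\pm\mathbb E_\pm(v_i-\mathbb E_\pm\bar v)^2 .$$
Replacing $\mathbb E_\pm\bar v$ by $k\mathbb E_\pm Z_2$ can only increase the last sum. Since $|Z_2-\mathbb E_\pm Z_2|\le2\rho$ on $G_\pm$, condition (G1) gives
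$$\|\gamma\|_{L^2(0,t_*)}\le\sqrt{E_0}+2k\rho\sqrt{t_*}.$$
On $[t_1,t_2]$ we have $\phi=o(1)$ and $\tilde v^2(1-\phi^2/4)\le\gamma^2\phi^2$. By (4.4),
$$\int_{t_1}^{t_2}\frac{\tilde v^2}{\tilde S}\,dt\le E_0+o(1).$$

*Step 4: the difference cannot be reset.* Put $v=\tilde v+r_u/\beta_u$, and let $\dot q^\circ=-\mu q^\circ+\beta_sv$ with $q^\circ(t_1)=0$. By (4.2) and Step 2, $\|q^\circ-\tilde q\|_{L^2(t_1,t_2)}=o(p_1)$. After a time shift and division by $\tilde p(t_1)$, the triple $(\tilde p,q^\circ,v)$ is an exact trajectory of (2.7). Its function $S$ equals $(1+o(1))\tilde S/p_1^2$, and its cost is at most $E_0+o(1)$. Completing it at any $t\in[t_1,t_2]$ gives
$$E_*\le E_0+o(1)+C\,\tilde p(t)^2/\tilde S(t).$$
Thus $\tilde p^2\ge c\tilde S$ throughout $[t_1,t_2]$.

*Step 5: contradiction.* It follows that $\int_{t_1}^{t_2}(v/\tilde p)^2dt\le C$. Since $(\log|\tilde p|)'=\lambda+\beta_uv/\tilde p$, the Cauchy–Schwarz inequality and (4.5) give
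$$\log|\tilde p(t_2)|=\lambda(t_2-\tau)+O(\sqrt\tau).$$
By (4.1), $\tilde p$ is bounded, so $t_2<t_*$. Hence $\tilde S(t_2)=\tau^{-1/8}$ and $c\tau^{-1/8}\le\tilde p(t_2)^2\le C$. This forces $t_2=\tau+O(\sqrt\tau)$, so $t_2\in U_2$. But on $U_2$, (4.1) gives $\tilde p^2\le C\tau^{-1/4}$, a contradiction. $\square$

*Proof of Theorem 4.1.* Let $\theta<\theta_c$ and $n=\lfloor(1-\delta)T/\tau\rfloor\ge1$. Constants may now depend on $\delta$. We may assume $\mathbb E\int_0^T\mathcal E\,dt\le E_*n$. Since $T\le Cn\tau$, (2.5) gives $\mathbb E\int_0^T(\mathcal E+|Z|^2)dt\le Cn$.

For $s\in[0,\delta\tau/2]$, consider the windows of length $t_*$ starting at $s+j(1+\delta)\tau$, $0\le j<n$. For large $N$ they are disjoint and contained in $[0,T]$. Sum the expected left sides of (G2) over these windows and average over $s$. The result is at most $Cn\tau^{-1/3}$. So for some $s$, the expected number of windows violating (G2) is at most $Cn\tau^{-1/12}$. The expected number violating (G3) is $o(1)n$. By Proposition 4.1, the expected number violating (G1) is $(1-o(1))n$. Hence
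$$\mathbb E\int_0^T\mathcal E\,dt\ge(1-o(1))E_0n.$$
Taking $E_0=(1-\delta/2)E_*$ proves the lower bound in (2.8).

Now let $\theta=\theta_c$, $t_1=N^{1/4}$ and $T\ge2t_1$. Suppose the excess is at most $\delta TN^{-3/4}$, where $N^{-1/4}\le\delta$. Average (2.5) over the starting time and the conditioning. This gives a window with
$$\mathbb E\Big[t_1^{-1}\int_0^{t_1}\overline{v^2}dt+p(t_1)^2\Big]\le C\delta N^{-3/4}.$$
The event $G=\{\int_0^{t_1}\overline{v^2}dt\le2C\delta t_1^{-2}\}$ has probability at least $1/2$. For small $\delta$, Lemma 4.2 applies and gives
$$c_{1/2}N^{-3/4}\le\operatorname{Var}_Gp(t_1)\le2C\delta N^{-3/4}.$$
This fails for a sufficiently small fixed $\delta$. $\square$

Theorems 3.1 and 4.1 together prove Theorem 2.1.

**Remark 4.1.** The lower bound concerns costs. It applies to every exact or approximate decentralized Nash equilibrium, but it is not a lower bound on the $\epsilon$ of Definition 3.1. We also do not determine the limit of $\Delta_N(T)$ when $T/\tau$ tends to a positive integer.

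## 5 Appendix

**Appendix A. Proof of Proposition 2.1.** Completion shows that $E_*<\infty$. Let $S_0=\frac1{2\lambda}+\int_0^\cdot p^2$ and $\kappa=|\beta_s|/\mu$. For a control reaching $p=0$, put $E=\int v^2/S$ and $E^0=\int v^2/S_0$. Both $S$ and $S_0$ are nondecreasing, so
$$\big|\sqrt{S(t)}-\sqrt{S_0(t)}\big|\le\|q\|_{L^2(0,t)}\le\kappa\|v\|_{L^2(0,t)}\le\kappa\min\big(\sqrt{ES(t)},\sqrt{E^0S_0(t)}\big).$$
Hence $E\le(1+\kappa\sqrt E)^2E^0$, and the same holds with $E$ and $E^0$ interchanged. Equivalently, $|E^{-1/2}-(E^0)^{-1/2}|\le\kappa$.

It remains to compute $\inf E^0$. The function $w=p/\sqrt{S_0}$ runs from $\sqrt{2\lambda}$ to $0$ and satisfies $\dot w=F(w)+\beta_uv/\sqrt{S_0}$, where $F(w)=\lambda w-w^3/2$. Thus
$$\beta_u^2E^0=\int(\dot w-F(w))^2dt\ge-4\int F(w)\dot w\,dt=2\lambda^2 .$$
The paths $\dot w=-F(w)-\varepsilon$ approach equality as $\varepsilon\downarrow0$. Each is realized by $S_0=\frac1{2\lambda}\exp\int_0^\cdot w^2$ and $p=w\sqrt{S_0}$. So $\inf E^0=2\lambda^2/\beta_u^2$, which proves the inequality. As $\theta\uparrow\theta_c$, we have $\lambda\to0$, while $\beta_u$ has a nonzero limit and $\kappa$ stays bounded. $\square$

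**Appendix B. Proof of Lemma 3.1.** Let $(z_u,z_s)$ be the coordinates of $Z$ in an eigenbasis of $M$. Without noise, one period maps $Z$ to $\Psi e^{M\Theta}Z$. The matrix $\Psi$ is independent of $N$ and maps the unstable eigenline into the stable one. In the coordinates $(z_u,e^{-\lambda\Theta}z_s)$, the period map is
$$\begin{pmatrix}0&\Psi_{us}e^{(\lambda-\mu)\Theta}\\ \Psi_{su}&\Psi_{ss}e^{-\mu\Theta}\end{pmatrix}.$$
Since $\mu>\lambda$, this converges to a nilpotent matrix. For large $N$ its $j$-th power therefore has norm at most $C2^{-j}$.

A unit perturbation, whether made before or during a reset, leaves $z_u=O(1)$ and $z_s=O(e^{\lambda\Theta})$ at the end of its period. During that period the response is $O(e^{\lambda\Theta})$. During any later period, complete or not, the state is at most $Ce^{\lambda\Theta}$ times the norm of $(z_u,e^{-\lambda\Theta}z_s)$ at the start of the period. Combining these bounds proves the lemma. $\square$

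**Appendix C. Proof of Lemma 4.1.** Write $\mathsf H$ for relative entropy. We use two standard consequences of Girsanov's theorem (see [8, 17]).

- If $\mathsf H(\nu|P)<\infty$, then under $\nu$ a $P$-Brownian motion is a Brownian motion plus a drift $\psi$ with $\frac12\mathbb E_\nu\int|\psi|^2\le\mathsf H(\nu|P)$.
- Let $dY=\xi\,dt+dB$, and let $\Lambda$ be the law of the unit-noise equation with bounded nonanticipative drift $\zeta$. Then $\mathsf H(\operatorname{Law}Y|\Lambda)\le\frac12\mathbb E\int|\xi-\zeta(Y)|^2$.

Apply the first fact to $\nu=P(\cdot\,|G)$ and the Brownian motion of Lemma 2.1. Since $\omega$ is an orthogonal projection of that Brownian motion, (c) follows.

Under $\nu$, the observation $y_i$ has drift $\hat x_i+\eta+\psi_i$. Let $\nu^t$ be the joint law of the observation increments on $[0,t]$, with marginals $\nu_i$. Let $\Lambda_i$ be the law with drift $[\hat x_i]+\mathbb E_G\eta$. Here $[\hat x_i]$ is the functional $\hat x_i$ clipped at a level so high that $\sum_i\mathbb E_G\int(\hat x_i-[\hat x_i])^2\le1$. This drift depends only on the $i$-th path. The second fact gives
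$$
\mathsf H\big(\nu^t\,\big|\otimes_i\nu_i\big)+\sum_i\mathsf H(\nu_i|\Lambda_i)=\mathsf H\big(\nu^t\,\big|\otimes_i\Lambda_i\big)\le3NR_G(t).\tag{5.1}
$$

*(a)* Fix $t$. Put $X_i=v_i(t)-\mathbb E_Gv_i(t)$, $D=\sum_i(X_i^2+\mathbb E_GX_i^2)$ and $d=\mathbb E_GD$. Times with $d=0$ contribute nothing. Under $\otimes_i\nu_i$ the $X_i$ are independent and centered. As in [4], the inequality $e^{z-z^2/2}\le1+z+z^2/2$ shows that $\exp(s\sum_iX_i-s^2D/2)$ has mean at most $1$ under this product law, for every real $s$. Integrate over $s\sim\mathcal N(0,1/d)$, as in [7]. Then
$$(1+D/d)^{-1/2}\exp\frac{(\sum_iX_i)^2}{2(D+d)}$$
also has mean at most $1$. The entropy inequality, Jensen's inequality and (5.1) yield
$$\mathbb E_G\frac{(\sum_iX_i)^2}{D+d}\le6NR_G(t)+\log2 .$$
With $\Gamma(t)^2=(D+d)/N$, this gives $\mathbb E_G[(\bar v-\mathbb E_G\bar v)^2/\Gamma^2]\le7R_G$. Also $\Gamma^2\le2\overline{v^2}+3\mathbb E_G\overline{v^2}$, so $\int_U\Gamma^2dt\le5K$ on $G$. The Cauchy–Schwarz inequality in time proves (a).

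*(b)* Use the same clipping for both events. Let $d_H$ be the $L^2$ distance between square roots of densities, so that $d_H^2\le\mathsf H$. The drifts of $\Lambda_i^+$ and $\Lambda_i^-$ differ by the deterministic function $\mathbb E_+\eta-\mathbb E_-\eta$. If $e$ is its $L^2(0,t)$ norm, then
$$d_H(\Lambda_i^+,\Lambda_i^-)^2=2\big(1-\exp(-e^2/8)\big)\le e^2/4.$$
The triangle inequality and (5.1) give
$$\Big(\frac1N\sum_id_H(\nu_i^+,\nu_i^-)^2\Big)^{1/2}\le\frac e2+C\sqrt{R_{G_+}+R_{G_-}} .$$
Factoring the difference of the densities as a difference of squares gives
$$|\mathbb E_+v_i-\mathbb E_-v_i|\le d_H(\nu_i^+,\nu_i^-)\Big(2\sum_\pm\mathbb E_\pm(v_i-a)^2\Big)^{1/2}.$$
Average over $i$ and apply the Cauchy–Schwarz inequality. $\square$

**Appendix D. Proof of Lemma 4.2.** Write $Z=e^{Mt}Z(0)+Z^\omega+Z^v$, where the last two terms are the responses in (2.3) to the noise and to $\bar v$. Let $K$ be the bound on $\int_0^{t_1}\overline{v^2}dt$, and put
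$$\Omega=\frac1N\int_0^{t_1}e^{-2\lambda s}ds,\qquad D=\sup_{t\le t_1}e^{-2\lambda t}\operatorname{Var}_GZ(t)<\infty,$$
where the variance of a vector is the sum of the variances of its components. Since $|e^{Mt}|\le Ce^{\lambda t}$, we have $e^{-2\lambda t}\operatorname{Var}_GZ^\omega(t)\le C\Omega/\pi$. Lemma 4.1(a) with $f(s)=e^{-\lambda s}$ gives
$$e^{-2\lambda t}\operatorname{Var}_GZ^v(t)\le CK(h_G\Omega+t_1^2D).$$
If $Kt_1^2$ is small, these bounds imply $D\le C_\pi\Omega$. The last display is then at most $C_\pi Kt_1^2\Omega$.

Under $P$, the contribution of $Z^\omega$ to $e^{-\lambda t_1}p(t_1)$ is Gaussian with variance $c\Omega$. Under $P(\cdot\,|G)$ its density is at most $C/(\pi\sqrt\Omega)$, so its variance is at least $c\pi^2\Omega$. For $Kt_1^2$ small enough, this dominates the contribution of $Z^v$. $\square$

**Appendix E. Proof of Lemma 4.3.** Divide $[0,t_*]$ into $O(\tau^3)$ intervals $[s_j,s_{j+1}]$ of length at most $\tau^{-2}$. We construct decreasing events $G_j$, with $G_0=G$ and $P(G_j)\ge18^{-j}P(G)$, such that the range of $Z(t)$ on $G_j$ has diameter at most $2\rho$ for $t\le s_j$ and at most $\rho$ for $t=s_j$.

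Suppose $G_j$ has been constructed. Then $h_{G_j}\le C\tau^3\le N\rho^2$. Put
$$X=\int_{s_j}^{s_{j+1}}|\bar v-\mathbb E_{G_j}\bar v|\,dt,$$
which is bounded on $G_j$. On this interval the stochastic convolution in (2.3) is $O(\tau/\sqrt N)=o(\rho)$ pathwise on $G$. Thus $\operatorname{Var}_{G_j}Z(t)\le C(\rho^2+\mathbb E_{G_j}X^2)$ there. Lemma 4.1(a) gives
$$\mathbb E_{G_j}X^2\le CK\tau^{-2}\big(\tau\rho^2+\tau^{-2}\mathbb E_{G_j}X^2\big),$$
and hence $\mathbb E_{G_j}X^2\le C\rho^2/\tau$.

With conditional probability at least $1/2$ we therefore have $X\le C\rho/\sqrt\tau$. On that event the range of $Z(t)$ has diameter at most $(1+o(1))\rho\le2\rho$ for each $t\in[s_j,s_{j+1}]$. Cover the range of $Z(s_{j+1})$ by nine squares of side $2\rho/3$, each of diameter less than $\rho$, and keep the most probable one. This defines $G_{j+1}$. The last event constructed is $G'$. $\square$
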